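# Electric Vehicle Valet Is Hard at Charging Time Two, and with Two Vehicle Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exactly solvable cases of the Electric Vehicle (EV) valet problem can be extended. Khodabakhsh et al. solve the problem when charging is instantaneous, and when all vehicles are alike and have constant charging time. We show that, with an unbounded number of stations, a charging time of two slots already makes it strongly NP-hard. This holds even if every vehicle parks for a single interval and every reward is 0, 1 or 2. If the common charging time is unbounded, one station and two distinct parking intervals suffice for strong NP-hardness. Both thresholds are exact, since charging times of at most one, or a single vehicle type, admit polynomial-time algorithms. We obtain a complete dichotomy in terms of the charging time, the number of vehicle types and the number of stations.

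## I. Introduction

We study when an EV valet company can compute an optimal schedule. In the model of Khodabakhsh et al. [1], owners lend their parked cars to a company, which is paid for discharging them into the grid. The payment depends on the station and the time, and a car must recharge between two discharges.

The authors of [1] give exact algorithms for zero charging time, for a constant number of vehicles, and for vehicles that share both their availability and a constant charging time. They also prove that the general problem is strongly NP-hard. In their reduction, each car is available at five scattered slots, the availabilities differ from car to car, and the charging time grows with the input.

The scenario that motivates the model lies between these results. A commuter leaves a car once and collects it once, a recharge takes a few hours, and many commuters keep the same hours. One might hope that such structure permits exact algorithms well beyond the cases of [1]. We show that it permits very little more.

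**Our Contributions.** A *window* is an availability set that consists of consecutive slots. The *type* of a vehicle is its availability set together with its charging time. There are $m$ vehicles and $T$ slots.

1. For every fixed $C\ge2$, the problem is strongly NP-hard when all vehicles have charging time $C$, all availabilities are windows, and all rewards are in $\{0,1,2\}$. The numbers of stations and types are unbounded (Theorem IV.1).
2. The problem is strongly NP-hard with one station, two distinct windows and a common, unbounded charging time. Under the Exponential Time Hypothesis (ETH), this case has no $f(m)T^{o(m)}$-time algorithm (Theorem IV.2). The linear dependence on $m$ in the exponent of the dynamic program of [1] is therefore unavoidable under ETH.
3. The two types can be nearly identical. With unbounded charging times, hardness persists for the windows $[1,T]$ and $[2,T-1]$ with many stations. It also persists for permanently available vehicles with charging times $C$ and $C+1$ at one station (Corollary IV.3).
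4. If all charging times are at most one, the problem is polynomial and the LP relaxation of [1] has the optimal value (Theorem V.2). Together with two standard algorithms, these results classify the problem under every combination of bounds on charging time, types and stations (Theorem V.5).

## II. Related work

With a common charging time, the valet problem is a case of fixed interval scheduling: vehicles are machines, and station/time pairs are weighted jobs of equal length. Arkin and Silverberg [2] solve fixed interval scheduling on identical machines by minimum-cost flow, and we use their argument for homogeneous vehicles. Kolen and Kroon [3] study the complexity when machines work in shifts, and the survey [4] discusses NP-hardness for machines with availability intervals. Those models allow jobs of arbitrary lengths. In contrast, all jobs in Theorem IV.1 can have length three and integer starting times. We know of no earlier hardness result for one window per machine and a constant job length.

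Hermelin et al. [5] prove W[1]-hardness in the number of machines, using jobs of different lengths and job-specific sets of eligible machines. Theorem IV.2 needs only equal lengths and two shifts. Heeger and Molter [6] prove hardness for equal-length jobs, but in their problem the windows belong to movable jobs and the machines are always available.

Our reductions view schedules as paths. Marx [7] used a connection between unit intervals and disjoint paths to prove hardness of precoloring extension. Naves [8] showed that routing two classes of demands in planar acyclic digraphs is NP-hard, and Chitnis [9] proved an ETH-tight bound for edge-disjoint paths in such digraphs. Theorem IV.2 borrows from [9] the grid of crossing paths in which a forbidden crossing becomes a shared arc. Our task is to realize such structures in a fixed graph, through rewards that are the same for all vehicles. At charging time two this graph is only three lanes wide, so Theorem IV.1 needs a different construction.

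A closely related LP is the benchmark for online matching with reusable resources. With one request per slot, which corresponds to one station, it is known to be integral at charging time one (see the discussion in [10]). Delong et al. [11] exhibit an integrality gap of $7/6$ at charging time two. Our algorithm for charging time one allows any number of stations. It rests on a Hall-type theorem for list multicolorings of paths, which is contained in the work of Cropper et al. [12] and for which we include a short algorithmic proof.

## III. Preliminaries

### A. Problem definition

There are $m$ vehicles, $n$ stations and $T$ consecutive slots, whose numbering we shift when convenient. Vehicle $i$ has an availability set $\mathcal T_i$ and an integer charging time $C_i\ge0$. Station $j$ pays a rational reward $p_{j,t}$ for a discharge at slot $t$, and the input lists all $nT$ rewards.

A station serves at most one vehicle per slot. Vehicle $i$ discharges only at slots of $\mathcal T_i$, and any two of its discharges must be at least $C_i+1$ slots apart. The goal is to maximize the total reward. The LP relaxation of [1] is

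$$
\begin{aligned}
\max\ &\sum_{i,j,t}p_{j,t}\,x_{i,j,t}\\
\text{s.t. }&\sum_i x_{i,j,t}\le1 &&\forall j,t,\\
&\sum_j\sum_{t'\in[t,t+C_i]}x_{i,j,t'}\le1 &&\forall i,\ t\in\mathcal T_i,\\
&x\ge0,\qquad x_{i,j,t}=0 &&\forall i,j,\ t\notin\mathcal T_i.
\end{aligned}\tag{1}
$$

### B. Schedules as paths

Fix a common charging time $C$ and put $d=C+1$. The *time graph* has the integers as vertices. Two arcs leave each vertex $t$:

- a *waiting arc* $t\to t+1$, with cost $w_t\ge0$ and unlimited capacity;
- a *discharge arc* $t\to t+d$, with cost $q_t\ge0$ and integer capacity $\kappa_t\ge0$.

An arc of capacity zero is *closed*, and all other arcs are *open*. Each vehicle $i$ has a source $\sigma_i$ and a sink $\tau_i\ge\sigma_i+d$. A *routing* gives every vehicle a path from its source to its sink, subject to the capacities. Its cost is the sum of the costs of these paths.

From these data we build a valet instance with charging time $C$, windows $\mathcal T_i=[\sigma_i,\tau_i-d]$ and $\max_t\kappa_t$ stations. At slot $t$, the first $\kappa_t$ stations pay

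$$p_t=w_t+w_{t+1}+\dots+w_{t+d-1}-q_t,\tag{2}$$

and the others pay zero. This is the usual reduced-cost transformation. Let $W=\sum_i\sum_{t=\sigma_i}^{\tau_i-1}w_t$.

**Lemma III.1.** *For every $B$, there is a routing of cost at most $B$ if and only if the valet instance has a schedule of reward at least $W-B$.*

*Proof.* Discharges at stations other than the first $\kappa_t$ can be deleted without changing the reward. Taking the tails of the discharge arcs gives a bijection between the $\sigma_i$–$\tau_i$ paths and the subsets of $[\sigma_i,\tau_i-d]$ whose elements are pairwise at least $d$ apart. Hence routings correspond to schedules.

A path that only waits costs $\sum_{t=\sigma_i}^{\tau_i-1}w_t$. A discharge at $t$ replaces $d$ waiting arcs by one discharge arc, which lowers the cost by exactly $p_t$. The cost of a routing and the reward of the corresponding schedule therefore add up to $W$. ∎

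## IV. Hardness results

### A. Charging time two

The difficulty is that a parked vehicle can use every slot of its window, so it cannot be kept away from gadgets meant for other vehicles. We let all vehicles travel on two shared *rails*, and the rail a vehicle rides stores one bit. Leaving a rail has a cost, and the budget lets each vehicle do so only at its own destination.

**Theorem IV.1.** *For every fixed $C\ge2$, the valet problem is strongly NP-hard, even if all vehicles have charging time $C$, every availability is a window, and all rewards are in $\{0,1,2\}$.*

*Proof.* We reduce from satisfiability of formulas with clauses of size two or three, in which every variable occurs exactly once negatively and exactly twice positively. We also require the two positive occurrences to lie in different clauses.

This problem is NP-hard by the standard transformation of 3-SAT [13]. Replace the occurrences of each variable by fresh variables, and link these by a cycle of implications. Every fresh variable then occurs once with each sign in the cycle, and once in an original clause. Negate it throughout if that last occurrence is negative.

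List the clauses in any order, and insert each variable somewhere between its two positive clauses. Each item of this list receives one *block* of $4d+1$ slots, where $d=C+1\ge3$.

*The blocks.* Write

$$(r,\ell)_b=(4d+1)b+rd+\ell,$$

and omit the block index $b$ when it is clear. Block $b$ runs from $(0,0)_b$ to $(4,0)_b$. Note that

$$(4,1)_b=(0,0)_{b+1},\qquad(4,2)_b=(0,1)_{b+1}.$$

Every block has the following arcs (see Fig. 1).

- The open discharge arcs are those leaving $(r,\ell)$ with $0\le r\le3$ and $0\le\ell\le2$.
- The *test arcs* are $e_1:(1,1)\to(2,1)$ and $e_2:(2,1)\to(3,1)$. Both have capacity one in a variable block, and capacity $|K|-1$ in the block of a clause $K$. The other open discharge arcs have capacity $m$.
- The discharge arc leaving $(0,1)$ costs one. So do the waiting arcs leaving $(r,0)$ and $(r,2)$ for $0\le r\le3$. All other arcs cost zero.

```
(0,2) ====> (1,2) ====> (2,2) ====> (3,2) ====> (4,2)
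  ^           ^           ^           ^
  |           |           |           |
(0,1) ==*=> (1,1) =e1=> (2,1) =e2=> (3,1) ====> (4,1)
              ^           ^           ^           ^
              *           *           *           |
(0,0) ====> (1,0) ====> (2,0) ====> (3,0) ====> (4,0)
```

*Fig. 1. One block. Horizontal arcs discharge and vertical arcs wait. Starred arcs cost one. The waiting arcs leaving $(0,0)$ and $(r,2)$, $r\le3$, also cost one and are not drawn.*

For every open discharge arc, the sum of waiting costs in (2) is one or two, and for the arc leaving $(0,1)$ it is two. Thus all rewards lie in $\{0,1,2\}$.

We name three paths in a block:

$$
\begin{aligned}
\text{lower rail: }&(0,0),(1,0),(2,0),(3,0),(4,0),(4,1);\\
\text{upper rail: }&(0,1),(0,2),(1,2),(2,2),(3,2),(4,2);\\
\text{ramp: }&(0,1),(1,1),(2,1),(3,1),(4,1).
\end{aligned}
$$

Each rail continues into the same rail of the next block, and the two rails are vertex-disjoint. At every vertex of a rail, the only open outgoing arc of cost zero is the next arc of that rail. Let $U_b=\{(1,1)_b,(2,1)_b,(3,1)_b\}$ be the interior of the ramp. Four arcs enter $U_b$ from outside, and each costs one. They are the first ramp arc, which leaves the upper rail, and three waiting arcs, which leave the lower rail.

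*The vehicles.* Create one vehicle for each occurrence of a variable in a clause. Of the variable's block and the clause's block, the earlier contains the source and the later contains the sink. A positive occurrence has its terminal in the variable block at $(2,1)$. Every other source is at $(1,1)$, and every other sink is at $(3,1)$.

The *footprint* of a source is the set of test arcs after it on its ramp. The footprint of a sink is the set of test arcs before it. In a clause block, every footprint is $\{e_1,e_2\}$. In a variable block, one positive occurrence ends, with footprint $\{e_1\}$, and the other starts, with footprint $\{e_2\}$. The negative occurrence has footprint $\{e_1,e_2\}$.

*Claim.* Every source–sink path of a vehicle along open arcs costs at least one. If it costs exactly one, it contains at least one of the vehicle's two footprints. Conversely, for either footprint there is such a path of cost one whose test arcs are exactly that footprint.

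To prove the claim, let the source be in block $b$ and the sink in block $b'>b$. The path must enter $U_{b'}$, which costs one. Suppose that it pays for nothing else. It follows the ramp of $b$ until it leaves $U_b$.

If it leaves by the last ramp arc, it contains the footprint of its source. Otherwise it leaves by a waiting arc onto the upper rail, and it remains on that rail until it takes its only paid arc. That arc leads from the upper rail into $U_{b'}$, so it is the first ramp arc of $b'$. The path cannot leave $U_{b'}$ and return without paying again. It therefore follows the ramp to the sink and contains the footprint of the sink.

For the converse, one path follows the ramp of $b$ to its end, rides the lower rail, and reaches the sink by a waiting arc. The other waits once at the source, rides the upper rail, and follows the ramp of $b'$ to the sink. This proves the claim.

*Correctness.* We show that the formula is satisfiable if and only if there is a routing of cost at most $m$.

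Given a satisfying assignment, route each true literal through its footprint in the variable block, and each false literal through its footprint in the clause block. The test arcs of a variable then carry either its two positive occurrences, on different arcs, or its negative occurrence alone. The test arcs of a clause $K$ carry at most $|K|-1$ vehicles. This is a routing of cost $m$.

Conversely, in a routing of cost at most $m$ every path costs exactly one. Set a variable to false exactly when the path of its negative occurrence contains its footprint in the variable block. In each clause, the capacity prevents some occurrence from containing its clause footprint. By the claim, that occurrence contains its variable footprint.

If the occurrence is negative, the variable is false. If it is positive, it fills one of the variable's test arcs, so the negative occurrence cannot use both and the variable is true. In either case the clause is satisfied.

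Lemma III.1 now gives the theorem. ∎

### B. Two vehicle types

Next we let the charging time grow, and allow only one station and two windows.

**Theorem IV.2.** *The valet problem is strongly NP-hard, and W[1]-hard with parameter $m$, even with one station, a common charging time that is part of the input, and only two availabilities, which are nested windows. Under ETH, this case cannot be solved in time $f(m)T^{o(m)}$ for any computable function $f$.*

*Proof.* We reduce from deciding whether a graph on $N$ vertices has a clique of size $h\le N$. This problem is NP-hard and W[1]-hard, and under ETH it has no $f(h)N^{o(h)}$-time algorithm [14].

Let $R=hN$, and divide $[R]$ into $h$ consecutive *bands*, each a copy of the vertex set. Call $a,b\in[R]$ *compatible* if $a=b$, or if they lie in different bands and represent adjacent vertices. A clique of size $h$ exists exactly when one can choose $a_i$ and $b_i$ from each band $i$ so that all pairs $(a_i,b_j)$ are compatible.

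Set $d=10R+2$, $L=3R$ and $B=2hR$. For $0\le\ell<d$, write $(r,\ell)=rd+\ell$, and call $r$ the *round* and $\ell$ the *lane*.

*The tracks.* For $a,b\in[R]$ and $r\in[L]$, define

$$
\lambda_a=4R+2a+2,\qquad
\mu_b(r)=\begin{cases}4b+2r&\text{if }4b+2r=\lambda_a\text{ for some }a\text{ incompatible with }b,\\4b+2r+1&\text{otherwise.}\end{cases}
$$

The *straight track* $S_a$ is the path that discharges at $(r,\lambda_a)$ for $r=1,\dots,L$. The *slanted track* $D_b$ discharges at $(r,\mu_b(r))$ for $r=1,\dots,L$ and waits in between. This is possible because $\mu_b$ is increasing. We need three facts.

1. The equation $4b+2r=\lambda_a$ has the solution $r=2R+1+a-2b$, which lies in $[2,L-1]$. Since $\lambda_a$ is even, $S_a$ and $D_b$ share a discharge arc exactly when $a$ and $b$ are incompatible.
2. We have $\mu_b(1)=4b+3<\lambda_1$ and $\lambda_R<\mu_b(L)=4b+6R+1\le d-1$.
3. In a round $r\in[2,L]$, the track $D_b$ visits only lanes in $[4b+2r-2,\,4b+2r+1]$. Hence the slanted tracks are pairwise vertex-disjoint.

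A *bundle* consists of the straight tracks of one band, or of the slanted tracks of one band. Its *entry span* is the smallest interval containing the initial lanes of its tracks. Its *exit span* is the smallest interval containing their final lanes. The $2h$ entry spans are disjoint, and so are the $2h$ exit spans.

The *entry gate* of a bundle is the discharge arc leaving round $0$ in the lowest lane of its entry span. Its *exit gate* is the discharge arc leaving round $L+1$ in the highest lane of its exit span.

*Costs and vehicles.* The gates and the discharge arcs of the tracks have capacity one. All other discharge arcs are closed. The first and last arcs of $S_a$ cost $R-a$ and $a$, respectively. Those of $D_b$ cost $b$ and $R-b$. The other discharge arcs cost zero.

A waiting arc is free if it lies inside round $0$ or round $L+2$, inside an entry span in round $1$, inside an exit span in round $L+1$, or on a slanted track. Every other waiting arc costs $B+1$. This includes all waiting arcs from one round to the next.

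There are $h$ *long* vehicles from $(0,0)$ to $(L+2,d-1)$, and $h$ *short* vehicles from $(0,\lambda_1)$ to $(L+2,\lambda_R)$.

*Correctness.* Given a clique, send the $i$-th short vehicle along $S_{a_i}$ and the $i$-th long vehicle along $D_{b_i}$, each through the gates of its track's bundle. Every path costs $R$, and by facts 1 and 3 no discharge arc is used twice. The total cost is $B$.

Conversely, consider a routing of cost at most $B$. All its waiting arcs are free. Every path therefore discharges exactly once in each of the rounds $0,\dots,L+1$, and its lane never decreases. In particular, every gate is used exactly once. The short vehicles stay in the lanes $[\lambda_1,\lambda_R]$, so by fact 2 they occupy all gates of the straight bundles. The long vehicles occupy those of the slanted bundles.

A short vehicle takes the first arc of some $S_a$, in the bundle that it entered, and the last arc of some $S_{a'}$. It pays $R+a'-a$. Since lanes never decrease, this is at least $R$, with equality only if it follows $S_a$.

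Likewise, a long vehicle takes the first arc of some $D_b$, in the bundle that it entered, and the last arc of some $D_{b'}$. It pays $R+b-b'$. We show that it either follows $D_b$ or has $b'<b$. Say that $(r,\ell)$, with $2\le r\le L+1$, is *below* $D_b$ if $\ell<\mu_b(r-1)$.

By fact 3, a free waiting arc in the rounds $2,\dots,L$ that has an endpoint on $D_b$ belongs to $D_b$. The vehicle can therefore deviate from $D_b$ only by discharging at some $(r,\ell)$ with $\ell<\mu_b(r)$, which takes it below $D_b$. Further discharges keep it below, because $\mu_b$ is increasing. Waiting also keeps it below, because the waiting arc into $(r,\mu_b(r-1))$ is not free. It thus arrives in round $L+1$ in a lane lower than $\mu_b(L)$, and $b'<b$.

Every vehicle pays at least $R$, so every vehicle pays exactly $R$ and follows a single track. One track is chosen from each bundle. By fact 1, the chosen indices are compatible, and a clique exists.

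Finally, apply Lemma III.1. The instance has one station, $m=2h$ and $T=O(h^2N^2)$. Its rewards are integers in $[0,d(B+1)]$, because any $d$ consecutive waiting arcs include one of cost $B+1>R$. All three assertions follow. ∎

The homogeneous case of [1] assumes equal availabilities and equal charging times. For unbounded charging times, neither assumption tolerates a deviation of one slot.

**Corollary IV.3.** *The conclusions of Theorem IV.2 hold in each of the following settings, where $C$ is part of the input:*

*(a) all charging times equal $C$, each window is $[1,T]$ or $[2,T-1]$, and there are $m/2$ stations;*

*(b) all vehicles are always available, each charging time is $C$ or $C+1$, and there is one station.*

*Proof.* (a) In the construction above, open the discharge arcs leaving $(-1,0)$, $(-1,\lambda_1)$, $(L+2,\lambda_R)$ and $(L+2,d-1)$, with capacity $h$ and cost zero. Make waiting free inside the rounds $-1$ and $L+3$. Long vehicles now travel from $(-1,0)$ to $(L+3,d-1)$, and short vehicles from $(-1,1)$ to $(L+3,d-2)$.

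In a routing of cost at most $B$, the short vehicles cannot use lane $0$ or lane $d-1$. They fill the new arcs in the lanes $\lambda_1$ and $\lambda_R$, and the long vehicles take the other two. Every vehicle thus visits its former source and sink. Conversely, every routing of the former instance extends at no cost. Lemma III.1 applies as before.

(b) Take the valet instance of Theorem IV.2, with target reward $P=W-B>0$. Let $M$ be one more than the sum of all its rewards. Replace every paying slot $t$ by the slot $2t$, with reward $M+p_t$. For each gate, leaving slot $t$, add a *companion* slot of reward $M$ as follows.

| | straight bundle | slanted bundle |
|---|---|---|
| entry gate | $2t-2d$ | $2t-2d+1$ |
| exit gate | $2t+2d$ | $2t+2d-1$ |

All other slots pay zero. Make all vehicles always available. Give the long ones charging time $2d-2$ and the short ones $2d-1$. The new target is $2h(L+4)M+P$. The schedule obtained from a clique reaches this target when each vehicle also takes the companions of its two gates.

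Conversely, the paying slots form $L+4$ groups: the $L+2$ former rounds, the entry companions and the exit companions. Slots of one group differ by at most $2d-2$, so a vehicle takes at most one slot per group. To reach the target, every vehicle must take exactly one.

The companion of an entry gate is within distance $2d-2$ of every earlier entry gate. A vehicle taking that companion must therefore proceed to the same gate or a later one. There are $2h$ companions and $2h$ gates, so every vehicle proceeds to the same gate. The symmetric argument applies at the exit.

A slanted gate is at distance $2d-1$ from its companion, which only long vehicles can manage. The short vehicles therefore use straight gates at both ends. On even slots, both charging times require a distance of at least $2d$. Deleting the companions and halving all times thus gives a feasible schedule of the former instance, with reward at least $P$. ∎

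## V. Special tractable cases

We now show that charging time two and two vehicle types are the exact thresholds.

### A. Charging time at most one

If $C_i=1$, split $\mathcal T_i$ into maximal intervals. If $C_i=0$, split it into single slots. Call the pieces *runs*, and keep equal runs of different vehicles as separate copies. The charging constraints say exactly that a run is used at most once per slot and never at two consecutive slots. For an interval $I$, the number of discharges in $I$ is therefore at most

$$g(I)=\sum_{\text{runs }Q}\left\lceil\frac{|I\cap Q|}{2}\right\rceil .$$

**Lemma V.1** (cf. [12]). *Let $y\in\mathbb Z_{\ge0}^T$ satisfy $\sum_{t\in I}y_t\le g(I)$ for every interval $I$. Then one can choose, in polynomial time, exactly $y_t$ runs containing each slot $t$, so that no run is chosen at two consecutive slots.*

*Proof.* We use induction on $T$. Order the runs $[1,u]$ that contain slot 1 as follows: first those with odd $u$, by increasing $u$, and then those with even $u$, by decreasing $u$. There are $g(\{1\})\ge y_1$ of them, and we choose the first $y_1$. Delete slot 1 from all runs, and delete slot 2 from the chosen ones. Let $g'$ be the resulting function. It agrees with $g$ on intervals inside $[3,T]$, so only the intervals $[2,b]$ need to be checked.

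Let $A_b$ be the set of runs $[1,u]$ for which $\min(b,u)$ is odd. For even $b$, it consists of the runs with odd $u<b$. For odd $b$, it consists of all runs with odd $u$ and those with even $u>b$. In both cases, $A_b$ is a prefix of our order.

A run in $A_b$ meets $[2,b]$ in an even number of slots. Its term rises by one when the interval is extended to $[1,b]$, and is unchanged when slot 2 is deleted. Any other run containing slot 1 meets $[2,b]$ in an odd number of slots. Its term is unchanged by the extension, and falls by one upon the deletion. Hence $g([1,b])=g([2,b])+|A_b|$, and

$$
\begin{aligned}
g'([2,b])&=g([2,b])-\max\{0,\,y_1-|A_b|\}\\
&=\min\{g([2,b]),\ g([1,b])-y_1\}\ \ge\ \sum_{t=2}^b y_t .
\end{aligned}
$$

The induction hypothesis applies to the remaining slots. ∎

**Theorem V.2.** *If all charging times are at most one, the valet problem is solvable in polynomial time, for arbitrary availabilities and any number of stations. Its optimum equals that of LP (1).*

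*Proof.* Consider the program

$$\max\Big\{\sum_{j,t}p_{j,t}z_{j,t}\ :\ 0\le z\le1,\ \ \sum_{t\in I}\sum_j z_{j,t}\le g(I)\text{ for all intervals }I\Big\}.\tag{3}$$

A solution $x$ of (1) places mass at most one on any slot of a run, and on any two consecutive slots of a run. Thus $z_{j,t}=\sum_ix_{i,j,t}$ is feasible for (3), and the value of (3) is at least that of (1).

When the variables are ordered by time, the ones in each row of (3) are consecutive. The matrix is therefore totally unimodular [15], and an integral optimum $z$ can be computed in polynomial time. Apply Lemma V.1 with $y_t=\sum_jz_{j,t}$, and send the vehicles chosen at slot $t$ to the stations with $z_{j,t}=1$. This feasible schedule attains the value of (3), so it is optimal for both the valet problem and (1). ∎

### B. Homogeneous vehicles

The flow formulation of Arkin and Silverberg removes the assumption of constant charging time from the homogeneous case of [1].

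**Theorem V.3** (after [2]). *With a single vehicle type, the valet problem is solvable in polynomial time for every charging time $C$.*

*Proof.* Take the vertices $1,\dots,T+C+1$, with free uncapacitated arcs $t\to t+1$. For each available slot $t$ and each station $j$, add an arc $t\to t+C+1$ of capacity one and cost $-p_{j,t}$. Every schedule gives an integral flow of value $m$ from the first vertex to the last, whose cost is minus the reward. Conversely, such a flow decomposes into $m$ paths, each of which is feasible for any vehicle. An integral minimum-cost flow therefore gives an optimal schedule. ∎

### C. Constant charging time

The next statement is a direct extension of the dynamic program for homogeneous vehicles in [1].

**Theorem V.4.** *Suppose that all charging times are at most a constant $c$. If the number of types or the number of stations is also bounded by a constant, the valet problem is solvable in polynomial time.*

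*Proof.* Process the slots in order. A state records, for each type and each $\ell\in[c]$, how many vehicles of that type must charge for exactly $\ell$ more slots. A transition chooses how many ready vehicles of each available type to discharge, at most $n$ in total, and sends them to the best-paying stations. Vehicles of one type are interchangeable, so this dynamic program is exact.

With $k$ types, there are at most $(m+1)^{kc}$ states per slot and $(m+1)^k$ transitions per state. With $s$ stations, at most $sc$ vehicles are charging at any time. There are then at most $(mc+1)^{sc}$ reachable states per slot and $(m+1)^s$ transitions per state. ∎

### D. The dichotomy

For $c\in\{0,1,\dots,\infty\}$ and $k,s\in\{1,2,\dots,\infty\}$, let $\mathrm{Valet}(c,k,s)$ be the problem restricted to charging times at most $c$, at most $k$ types and at most $s$ stations.

**Theorem V.5.** *$\mathrm{Valet}(c,k,s)$ is solvable in polynomial time if $c\le1$, if $k=1$, or if both $c$ and $\min(k,s)$ are finite. In every other case it is strongly NP-hard, even when all availabilities are windows and all charging times are equal.*

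*Proof.* The three algorithms are those of Theorems V.2, V.3 and V.4. In the remaining cases we have $c\ge2$ and $k\ge2$, and either $c=\infty$ or $k=s=\infty$. Theorem IV.2 covers the first alternative, and Theorem IV.1 with $C=2$ covers the second. ∎

## VI. Conclusion

We have located the limits of exact optimization for the EV valet problem in terms of charging time, vehicle types and stations. The zero-charging-time case of [1] extends to one slot, and its homogeneous case extends to every charging time. Unless P = NP, the first does not extend to two slots and the second does not extend to two vehicle types, even when every customer parks for a single interval.

Our results leave two questions open: (i) whether charging time two remains hard for windows when the rewards are 0 or 1, since our reduction relies on having two positive values; and (ii) whether the two-window case remains hard when the rewards are integers bounded by a constant.

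## References

[1] A. Khodabakhsh, O. Papadigenopoulos, J. Matuschke, J. Horn, E. Nikolova, and E. Pountourakis, "Electric vehicle valet," arXiv:1811.06184, 2018.

[2] E. M. Arkin and E. B. Silverberg, "Scheduling jobs with fixed start and end times," *Discrete Appl. Math.*, vol. 18, 1987.

[3] A. W. J. Kolen and L. G. Kroon, "On the computational complexity of (maximum) shift class scheduling," *European J. Oper. Res.*, vol. 64, 1993.

[4] A. W. J. Kolen, J. K. Lenstra, C. H. Papadimitriou, and F. C. R. Spieksma, "Interval scheduling: A survey," *Naval Res. Logist.*, vol. 54, 2007.

[5] D. Hermelin, Y. Itzhaki, H. Molter, and D. Shabtay, "Hardness of interval scheduling on unrelated machines," arXiv:2206.12825, 2022.

[6] K. Heeger and H. Molter, "Minimizing the number of tardy jobs with uniform processing times on parallel machines," arXiv:2404.14208, 2024.

[7] D. Marx, "Precoloring extension on unit interval graphs," *Discrete Appl. Math.*, vol. 154, 2006.

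[8] G. Naves, "The hardness of routing two pairs on one face," *Math. Program.*, vol. 131, 2012.

[9] R. Chitnis, "A tight lower bound for edge-disjoint paths on planar DAGs," arXiv:2101.10742, 2021.

[10] Y. Cheng, "Achieving $1-1/e$ in online matching with unit-capacity reusable resources," arXiv:2611.40846, 2026.

[11] S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, and R. Udwani, "Online bipartite matching with reusable resources," arXiv:2110.07084, 2021.

[12] M. M. Cropper, J. L. Goldwasser, A. J. W. Hilton, D. G. Hoffman, and P. D. Johnson, "Extending the disjoint-representatives theorems of Hall, Halmos, and Vaughan to list-multicolorings of graphs," *J. Graph Theory*, vol. 33, 2000.

[13] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Appl. Math.*, vol. 8, 1984.

[14] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*. Springer, 2015, Chs. 13–14.

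[15] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986, Ch. 19.
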